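# A Short Proof of the Trade-off between Trees and Nodes in Random Forests

Claude

*Autonomous unpublished manuscript*

In this note, we give a short proof of the theorem of Kumano and Akutsu that some random forest with $n$ trees and $O(n)$ nodes needs $\Omega((2^n/\sqrt n)^{2/(T+1)})$ nodes when it is rewritten with an odd number $T<n$ of trees. We attach one set of variables to each leaf and observe that, in a forest for the majority function, every set of $\lceil n/2\rceil$ variables is a union of $(T+1)/2$ of these sets. Counting the unions gives the theorem. By a separate argument, we also show that the exponent $2/(T+1)$ can be replaced by 1 for every fixed odd $T$, which is optimal.

## 1 Introduction

A random forest classifies an input by a vote among decision trees (Breiman, 2001). Any function on a finite domain can be represented by one tree, so the benefit of having many trees must be measured by the number of nodes that they save.

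Kumano and Akutsu (2022) proved that the saving can be exponential. Their paper first gives direct simulations of tree models and decision diagrams by neural networks, and then proves the lower bound quoted above (their theorem 6). This lower bound is our subject.

Sections 2 and 3 cover earlier work and notation. Section 4 proves the bound for all $n$ and all odd $T$, with the explicit constant $1/2$. The short proof consists of lemma 1 and theorem 1 only. Section 5 is an independent supplement that gives a stronger bound by a longer argument. Neither section relies on a result from the cited papers.

## 2 Related Work

The proof of Kumano and Akutsu (2022) uses the majority function on the two middle layers of the Boolean cube. A counting lemma bounds the number of leaves of each class, under the hypothesis that no two samples of the same class share $(T+1)/2$ correctly labeled leaves. The hypothesis is then verified by contradiction, by comparing two samples and flipping a bit to obtain a misclassified third sample. We know of no other published proof. Akutsu, Melkman, and Takasu (2023) quoted the bound and constructed forests of polynomial size when $n-T$ is constant. One can also merge the $T$ trees into a single tree (see Komusiewicz, Kunz, Sommer, & Sorge, 2023, theorem 3.2), but that reduction gives only the exponent $1/T$.

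We keep two ideas of Kumano and Akutsu: the use of the majority function, and the count of choices of $(T+1)/2$ leaves. The simplification is that we write down the input as a formula in these leaves. This removes the hypothesis on pairs of samples, the lemma built on it, the bit-flipping contradiction, and the second layer and class. The formula comes from discarding negative conditions, a device that goes back to Quine's (1953) work on disjunctive normal forms of monotone functions. The conjunction of the paths that vote for the winning class also appears, as the *direct reason*, in Audemard et al. (2021).

Section 5 averages over the voters, as in the discriminator lemma of Hajnal, Maass, Pudlák, Szegedy, and Turán (1993). Its second-moment estimate is an analogue, for the two middle layers, of the inequality of O'Donnell and Servedio (2007) for decision trees. Kulikov and Podolskii (2016) used the same input distribution against depth-2 majority circuits. To our knowledge, the bound obtained in section 5 is new.

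## 3 Definitions

We identify a vector in $\{0,1\}^n$ with the set $A\subseteq[n]=\{1,\dots,n\}$ of positions of its ones. The classes are 1 and 2.

**3.1 Decision Trees and Random Forests.** An axis-aligned test compares one coordinate with a constant. On binary inputs, each outcome of such a test is therefore a condition "$i$ is present," a condition "$i$ is absent," or a condition that does not depend on the input.

**Definition 1** *(Decision Tree). A decision tree is a rooted binary tree with an axis-aligned test at each internal node and a class at each leaf. An input reaches a leaf if it satisfies all conditions on the path to that leaf. The tree votes for the class of the leaf reached.*

**Definition 2** *(Random Forest). A random forest is a list of decision trees. It outputs the class with more votes. A tie goes to a fixed class, which we name class 1.*

Ties matter only for the $n$-tree forest of theorem 1 when $n$ is even.

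**Definition 3** *(Required Set). For a leaf $l$, let $P(l)$ be the set of all $i$ such that the condition "$i$ is present" occurs on the path to $l$.*

**3.2 Majority Function.** Throughout, $m=\lceil n/2\rceil$.

**Definition 4** *(Majority Function). $MAJ_n(A)=1$ if $|A|\ge m$, and $MAJ_n(A)=2$ otherwise.*

We use the standard estimate

$$\binom nm\ge\frac{2^n}{2\sqrt n}. \tag{3.1}$$

To check it, note that $2^{-n}\binom nm=\prod_{j=1}^m(1-\frac1{2j})$ for both $n=2m-1$ and $n=2m$. The square of this product is at least $\frac14\prod_{j=2}^m(1-\frac1j)=\frac1{4m}\ge\frac1{4n}$.

## 4 Lower Bound on the Number of Nodes

In this section, we prove the theorem of Kumano and Akutsu.

**Lemma 1.** *Suppose that a random forest with $2k-1$ trees represents $MAJ_n$. Then for every $A\subseteq[n]$ with $|A|=m$, there are leaves $l_1,\dots,l_k$ such that*

$$A=P(l_1)\cup\dots\cup P(l_k). \tag{4.1}$$

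**Proof.** Since $A$ has class 1, it reaches class 1 leaves $l_1,\dots,l_k$ in $k$ different trees. Let $B=P(l_1)\cup\dots\cup P(l_k)$, so that $B\subseteq A$. The input $B$ reaches the same $k$ leaves: it contains every element that their paths require, and as a subset of $A$, it contains none that they forbid. Hence $B$ wins $k$ votes for class 1. This forces $|B|\ge m$, and so $B=A$. □

**Theorem 1** (Kumano & Akutsu, 2022). *For every $n\ge1$, there is a random forest $RF:\{0,1\}^n\to\{1,2\}$ with $n$ trees and $3n$ nodes such that, for every positive odd $T$, each equivalent random forest with $T$ trees has at least*

$$\frac12\left(\frac{2^n}{\sqrt n}\right)^{\frac2{T+1}}$$

*nodes.*

**Proof.** Let the $i$th tree of $RF$ make one test and vote for class 1 exactly when $i$ is present. This forest has $3n$ nodes and represents $MAJ_n$. If an equivalent forest has $T=2k-1$ trees and $L$ leaves, then there are at most $L^k$ unions of the form 4.1. Thus

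$$L^k\ge\binom nm\ge\frac{2^n}{2\sqrt n}, \tag{4.2}$$

and taking $k$th roots gives the bound. □

## 5 The Number of Nodes for a Fixed Number of Trees

In this section, we show that the exponent in theorem 1 is not optimal for fixed $T\ge3$. A different argument is needed. Indeed, if $[n]$ is split into $k$ nearly equal blocks, the subsets of the blocks form a family of at most $k2^{\lceil n/k\rceil}$ sets, and every input is a union of $k$ of them.

**5.1 Estimates for a Single Tree.** Let $n$ be odd, $N=n+1=2m$, and $M=\binom Nm$. Choose $\mathbf z$ uniformly from the $M$ vectors in $\{-1,1\}^N$ with sum zero, and take the input $A=\{i\le n: z_i=1\}$. Write class 1 as $+1$ and class 2 as $-1$. The correct class is then

$$y=z_1+\dots+z_n=-z_N.$$

We delete all tests whose outcome is forced, which does not increase the number of leaves. A path of length $h$ then queries $h$ distinct variables.

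**Lemma 2.** *Let $d$ be an integer with $0\le d\le n$. For a decision tree, let $u$ be its vote if the leaf reached has depth at most $d$, and let $u=0$ otherwise. Then*

$$E[yu]\le\sqrt{\frac d{n(N-d)}}. \tag{5.1}$$

**Proof.** Follow the tree for at most $d$ queries. If it stops early, query unused input variables in increasing order until there are exactly $d$ answers. These answers determine $u$. Let $s$ be their sum.

At every step, given the answers so far, the unseen coordinates of $\mathbf z$ are a uniformly random arrangement of the remaining signs. Hence $s$ has the same distribution as $z_1+\dots+z_d$. Since $E[z_iz_j]=-1/n$ for $i\ne j$,

$$E[s^2]=d-\frac{d(d-1)}n=\frac{d(N-d)}n.$$

The $N-d$ unseen coordinates include $z_N$ and sum to $-s$, so the conditional mean of $y$ is $s/(N-d)$. Therefore,

$$E[yu]=\frac{E[su]}{N-d}\le\frac{\sqrt{E[s^2]}}{N-d}=\sqrt{\frac d{n(N-d)}}. \qquad\square$$

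**Lemma 3.** *A leaf of depth $h$ is reached with probability at most $M^{-h/N}$.*

**Proof.** Let $r=N-h$. At most $\binom r{\lfloor r/2\rfloor}$ choices of $\mathbf z$ reach the leaf, so it suffices to bound this number by $M^{r/N}$. The factors in $\binom{2j}j=\prod_{i=1}^j(4-2/i)$ increase, and hence so do their geometric means. Thus $\binom{2j}j\le M^{2j/N}$ for $1\le j\le m$, which covers even $r$. For $r=2j-1$, we use $M\le2^N$ to get

$$\binom r{\lfloor r/2\rfloor}=\frac12\binom{2j}j\le\frac12M^{(r+1)/N}\le M^{r/N}. \qquad\square$$

**5.2 Bounds for Random Forests.** We now add up these estimates over a forest.

**Theorem 2.** *Let $n$ and $T$ be odd. Every random forest with $T$ trees that represents $MAJ_n$ has at least $\frac12M^{n/(n+4T^2)}$ leaves.*

**Proof.** Let $\theta=n/(n+4T^2)$ and $d=\lfloor\theta N\rfloor\le n$. Then $d/(N-d)\le\theta/(1-\theta)=n/(4T^2)$, so the right side of equation 5.1 is at most $1/(2T)$.

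Let $v_1,\dots,v_T\in\{-1,1\}$ be the votes, and let $L$ be the number of leaves. Since the forest is correct, $y(v_1+\dots+v_T)\ge1$ for every $\mathbf z$. Take expectations. By lemma 2, the leaves of depth at most $d$ contribute at most $1/(2T)$ per tree. Every other leaf has depth greater than $\theta N$, so by lemma 3 it contributes at most $M^{-\theta}$. Hence

$$1\le\frac12+LM^{-\theta}. \qquad\square$$

**Corollary 1.** *For fixed odd $T$, the smallest random forest with $T$ trees that represents $MAJ_n$ has $\Theta(2^n/\sqrt n)$ nodes.*

**Proof.** First let $n$ be odd. Stirling's formula gives $M=\Theta(2^n/\sqrt n)$. Since $1-\theta\le4T^2/N$ and $M\le2^N$, theorem 2 gives at least $2^{-4T^2-1}M$ leaves.

For the upper bound, take $T$ copies of the tree that reads the variables in order until it has seen $m$ equal values. Each sequence of answers at a leaf extends to exactly one vector $\mathbf z$, so this tree has $M$ leaves and $2M-1$ nodes.

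For even $n$, fixing the last variable to 0 turns $MAJ_n$ into $MAJ_{n-1}$, and fixing the last variable to 1 turns $MAJ_{n+1}$ into $MAJ_n$. Fixing a variable adds no nodes, so both bounds carry over. □

## 6 Conclusion

In this note, we have derived the lower bound of Kumano and Akutsu from one identity: a smallest input of class 1 is the union of the required sets of $(T+1)/2$ leaves that vote for it.

We have also shown, by averaging, that a fixed odd number of trees saves at most a constant factor over a single tree on the majority function. Theorem 2 still gives $2^{(1-o(1))n}$ nodes when $T=o(\sqrt n)$, whereas polynomial size suffices when $n-T$ is constant (Akutsu et al., 2023). We leave the optimal size between these two ranges as an open problem.

## References

Akutsu, T., Melkman, A. A., & Takasu, A. (2023). *On the trade-off between the number of nodes and the number of trees in a random forest*. arXiv:2312.11540.

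Audemard, G., Bellart, S., Bounia, L., Koriche, F., Lagniez, J.-M., & Marquis, P. (2021). *Trading complexity for sparsity in random forest explanations*. arXiv:2108.05276.

Breiman, L. (2001). Random forests. *Machine Learning*, *45*, 5–32.

Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., & Turán, G. (1993). Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, *46*, 129–154.

Komusiewicz, C., Kunz, P., Sommer, F., & Sorge, M. (2023). *On computing optimal tree ensembles*. arXiv:2306.04423.

Kulikov, A. S., & Podolskii, V. V. (2016). *Computing majority by constant depth majority circuits with low fan-in gates*. arXiv:1610.02686.

Kumano, S., & Akutsu, T. (2022). Comparison of the representational power of random forests, binary decision diagrams, and neural networks. *Neural Computation*, *34*, 1019–1044.

O'Donnell, R., & Servedio, R. A. (2007). Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, *37*, 827–844.

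Quine, W. V. (1953). Two theorems about truth functions. *Boletín de la Sociedad Matemática Mexicana*, *10*, 64–70.
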